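# Procrastinating Averagers: The Price of Acting with More Neighbors Than the Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the DAC-MDP approach to offline reinforcement learning, which plans with $k$ nearest neighbors and then acts with a larger number $k_\pi=\lambda k$ in order to reduce variance. We show that the larger number can make the policy worse, and we determine by how much. With effective horizon $H$, $A$ actions and unlimited data, the worst-case loss is

$$\min\left\{H,\ \frac{H^2}{\sqrt k}\,\min\Big(1,\frac{A^{\lambda-1}}{H}\Big)^{1/\max(2,\lambda)}\right\}$$

up to logarithmic factors, for all but the smallest $H$ and $k$. For fixed $A$, the exponent of the horizon stays at $3/2$ until $k_\pi=2k$ and then rises continuously toward $2$. The cause is that the planner waits for lucky neighborhoods that the deployed policy almost never sees. The upper bound needs no smoothness. On smooth problems with $k\ge4A$, both bounds already hold for datasets of size polynomial in the horizon.

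## 1 Introduction

Shrestha et al. (2021) compile an offline dataset into a finite MDP, the Deep Averagers with Costs MDP (DAC-MDP), and solve it exactly. Transitions are averages over $k$ nearest neighbors. At test time, actions are scored by a second average over $k_\pi$ neighbors. Their main experiments use $k=5$ and $k_\pi\in\{11,51\}$ on up to 2.5 million transitions, and they recommend the larger $k_\pi$ for its lower variance. Their theorem does not cover this practice: it takes $k_\pi=k$, and for fixed $k$ its error bound grows with the dataset.

The goal of this paper is to answer the resulting question: *what does one gain or lose by acting with more neighbors than one planned with?* Binary classification suggests that nothing is lost, since there the limiting error is nonincreasing in the number of neighbors (Cover & Hart, 1967). Planning adds two difficulties. First, the labels being averaged are values computed from the same data. Second, those values assume that future decisions will use $k$ neighbors, which is false once $k_\pi>k$.

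Our first contribution addresses the first difficulty. As the dataset grows, the DAC-MDP policy behaves like a planner that samples a fresh search tree at every step, with width $k_\pi$ at the root and $k$ elsewhere.

Our main contribution is the worst-case loss of this policy, up to logarithms, for every ratio $k_\pi/k\ge1$. Equal sizes lose at most $\sqrt{20H^3\ln A/k}$. Any fixed larger ratio makes the dependence on $A$ polynomial, up to a cap, and any ratio above two raises the exponent of $H$.

Finally, we give an example at the original parameter values. Raising $k_\pi$ from 5 to 51 lowers its limiting return from over 76% of optimal to under 10%.

## 2 Formal Preliminaries

An MDP has a Borel state set $\mathcal S\subseteq[0,1]^d$, $A\ge2$ actions, a transition kernel $T$, rewards $R(s,a)\in[0,1]$, a start distribution $\rho$ and a discount $\gamma$. We write $H=1/(1-\gamma)\ge2$ and $Tf(s,a)=\int f(s')\,T(s,a,ds')$. The loss of a policy is $\mathrm{Loss}(\pi)=\int(V^*-V^\pi)\,d\rho$.

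The dataset has $N$ independent tuples, with $s_i\sim\nu$, $a_i\sim\pi_b(\cdot|s_i)$, $r_i=R(s_i,a_i)$ and $s_i'\sim T(s_i,a_i,\cdot)$. We call $(s_i,a_i)$ the *source* of a tuple and $s_i'$ its *successor*.

A problem is **covered** if $\nu$ has a Lebesgue density, $\pi_b>0$, and $\rho$ and all $T(s,a,\cdot)$ are absolutely continuous with respect to $\nu$. A covered problem is **$\Lambda$-regular** if, in addition:

- $\rho\le\Lambda\nu$, $T(s,a,\cdot)\le\Lambda\nu$ and $\pi_b\ge1/(\Lambda A)$;
- balls of radius $r\le1$ centered in $\mathcal S$ have $\nu$-mass between $r^d/\Lambda$ and $\Lambda r^d$;
- $R$ and $T$ are $\Lambda$-Lipschitz in the state, the latter in total variation.

Let $mNN(s,a)$ index the $m$ tuples with action $a$ whose states are closest to $s$ in Euclidean distance, with ties broken by index. For a cost factor $C\ge0$, the DAC-MDP solution is defined by

$$\tilde Q_m(s,a)=\frac1m\sum_{i\in mNN(s,a)}\big[r_i-C\|s-s_i\|+\gamma\tilde V(s_i')\big],$$

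$$\tilde V(s)=\max_a\tilde Q_k(s,a),\qquad \tilde\pi(s)\in\arg\max_a\tilde Q_{k_\pi}(s,a).$$

If some action has fewer than $k_\pi$ tuples, we set all values to zero. Throughout, $\lambda=k_\pi/k\ge1$, and $\lambda$ need not be an integer.

## 3 DAC-MDPs with Two Neighborhood Sizes

### 3.1 Tree Policy Definition

From a state $s$, draw $k$ independent successors for each action from the true kernel, and repeat at every successor. Let $X(s)\in[0,H]$ be the optimal discounted value of this random tree. Define the *scores* of width $m$ by

$$q^m_a(s)=\frac1m\sum_{j=1}^mY_{a,j},\qquad Y_{a,j}=R(s,a)+\gamma X(S_{a,j}),\qquad S_{a,j}\sim T(s,a,\cdot),$$

where each $S_{a,j}$ has its own independent tree. Thus $X(s)$ has the law of $\max_aq_a^k(s)$.

A **$\zeta$-tree policy** draws fresh scores of width $k_\pi$ at every step and takes an action whose score is within $\zeta$ of the largest. Its choice among such actions may depend on the current state and the current draw. The tolerance only serves to handle ties.

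**Theorem 3.1.** *For each $\zeta\in(0,1]$ there are $\zeta$-tree policies $\pi^+$ and $\pi^-$, not depending on the data, and random variables $\mathcal E_N\ge0$ such that*

$$\mathrm{Loss}(\pi^+)-\mathcal E_N\le\mathrm{Loss}(\tilde\pi)\le\mathrm{Loss}(\pi^-)+\mathcal E_N .$$

*On covered problems, $\mathbb E\mathcal E_N\to0$ as $N\to\infty$. On $\Lambda$-regular problems with $k\ge4A$,*

$$\mathbb E\mathcal E_N\le\zeta^{-1}\Pi^{K_d}N^{-1/K_d},\qquad \Pi=\Lambda HAk_\pi(1+C),$$

*where $K_d$ depends only on $d$.*

### 3.2 Performance Bounds

Set

$$\phi=\min\Big(1,\frac{A^{\lambda-1}}H\Big)^{1/\max(2,\lambda)},\qquad \Gamma=\min\Big\{H,\ \frac{H^2\phi}{\sqrt k}\Big\}.$$

**Theorem 3.2.** *There is an absolute constant $K$ for which the following hold.*

*(a) For every covered problem and every $C$,*

$$\limsup_{N\to\infty}\mathbb E\,\mathrm{Loss}(\tilde\pi)\le K\ln^2(Ak)\,\Gamma .$$

*If $k_\pi=k$, the right side can be replaced by $\sqrt{20H^3\ln A/k}$.*

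*(b) If $\min(H,k)\ge K\ln^3(HA)$, there is a one-dimensional $5$-regular problem on which, for every $C$,*

$$\liminf_{N\to\infty}\mathbb E\,\mathrm{Loss}(\tilde\pi)\ge\frac{\Gamma}{K\ln^5(HA)} .$$

*(c) On $\Lambda$-regular problems with $k\ge4A$, these bounds hold up to an additive $\epsilon\in(0,1]$ for all $N\ge(\Pi/\epsilon)^{K'_d}$, where $K_d'$ depends only on $d$.*

*Both theorems are proved in Appendix A.* For fixed $A$ and $k\ge H^2$, the worst-case loss is as follows, up to logarithms.

| Ratio $\lambda=k_\pi/k$ | Worst-case loss |
|---|---|
| $1\le\lambda\le2$ | $H^{3/2}/\sqrt k$ |
| fixed $\lambda>2$ | $H^{2-1/\lambda}/\sqrt k$ |
| $\lambda\ge1+\log_AH$ | $H^2/\sqrt k$ |

The bound for $k_\pi=k$ also applies to the problem in (b). Increasing $k_\pi$ can therefore multiply the loss by nearly $\sqrt H$ while the environment, the dataset and the solved values all stay the same.

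The exponent has a simple informal explanation. Suppose a risky action looks worse than waiting by $x$ standard errors. At each step the planner expects it to look attractive with probability $p\approx e^{-x^2/2}$, and will pay about $pH/\sqrt k$ per step to wait for that chance. The deployed policy has more accurate scores and sees such a chance with probability only about $p^\lambda$. When $p^\lambda=1/H$, it waits for the whole horizon and pays $H^{2-1/\lambda}/\sqrt k$.

**Practical Issues.** These are worst-case results, and a larger $k_\pi$ may still help on a particular task. They concern the DAC-MDP as defined, with uniform weights and one query per action. They do not cover the inverse-distance weights and state-level queries of the original implementation, deterministic dynamics, or tuples linked into trajectories. We have not optimized the logarithms or the exponents $K_d$ and $K_d'$.

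## 4 An Illustrative Example

Take three intervals, $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$, called *lobby*, *win* and *lose*. The position within an interval is redrawn uniformly at each step. The agent never leaves win or lose, which pay 1 and 0 per step. It starts uniformly in the lobby, and the data are uniform over states and actions.

In the lobby the agent can *wait*, which stays there, or *bet*, which leads to win or lose with equal probability. Both pay 0. Let $\gamma=0.99$ and $k=5$, and measure values in units of $\gamma H$. Betting at once is optimal. Betting with probability $\pi$ per step earns the fraction $\pi/(0.01+0.99\pi)$ of the optimum. By Theorem 3.1, it suffices to bound $\pi$ for tree policies as $\zeta\to0$.

*Case 1: $k_\pi=5$.* If all five sampled bets win, betting scores 1 and waiting scores at most 0.99. Hence $\pi\ge1/32$, and the return is **above 76%** of optimal.

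*Case 2: $k_\pi=51$.* Inside the tree, the planner can wait until at least four of the five sampled bets win. A sample of the waiting score therefore satisfies $Y_{\rm wait}\ge0.8\,\mathbb E[\gamma^G\mid\text{tree}]$, where $G\ge1$ is geometric with parameter $3/16$. Jensen's inequality and $\gamma^G\ge1-0.01G$ give

$$\mathbb Ee^{-1.1Y_{\rm wait}}\le e^{-0.88}\,\mathbb Ee^{0.0088G}<0.436 .$$

Also $\mathbb Ee^{1.1Y_{\rm bet}}=(1+e^{1.1})/2<2.003$. Chernoff's bound gives $\pi\le(0.436\cdot2.003)^{51}<10^{-3}$, so the return is **below 10%** of optimal.

## 5 Related Work

**Averagers and Nearest Neighbors.** Derived MDPs go back to Gordon (1995). Ormoneit & Sen (2002) and Zhao & Lai (2023) prove consistency or rates when neighborhoods contain a growing number of samples. For $k_\pi=k$, Shrestha et al. (2021) state a bound whose variance term has order $H^2\sqrt{d\ln(kN)/k}$, under a Lipschitz assumption. In our setting, Theorem 3.2 removes $\sqrt H$, $d$ and $N$ from that term. Our fixed-$k$ viewpoint is that of Cover & Hart (1967), and we avoid smoothness by using a lemma of Stone (1977).

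**Planning from Samples.** The tree in Section 3.1 is the sparse sampling tree of Kearns et al. (2002), whose guarantee asks for width $\tilde O(H^7/\epsilon^2)$. Lemma A.4 shows that width $O(H^3\ln A/\epsilon^2)$ suffices. Recent work on such planners bounds the total number of simulator calls (Belomestny, 2026). For tabular models with $k$ samples per pair, the sharp high-probability loss is $O(\sqrt{H^3\ln(|\mathcal S|A/\delta)/k})$ (Zurek & Chen, 2026). We borrow the total-variance argument of that literature (Azar et al., 2013) and its use of absorbing states to restore independence (Agarwal et al., 2020). We know of no earlier result that gives the loss as a function of the ratio of two widths.

**Planners That Postpone.** The tree policy with $k=1$ and large $k_\pi$ is a form of hindsight optimization. Its tendency to defer decisions is well known (Frank & Basin, 1998; Ginsberg, 2001), and it resembles the naive procrastination of O'Donoghue & Rabin (1999). Mercier & Van Hentenryck (2007) bound the loss of hindsight optimization by a problem-dependent sum of anticipatory gaps, and our inequality (2) is a decomposition of the same kind. What is new here is the exact rate and its transition at ratio two.

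**Other Tools.** The law of $X$ solves a recursive distributional equation, for which contraction arguments are standard (Aldous & Bandyopadhyay, 2005). The case $k_\pi=k$ uses a selection-bias bound in the style of Russo & Zou (2016). Lemma A.2 uses Cramér's exponential tilting.

## 6 Summary

With abundant data and fixed neighborhood sizes, a DAC-MDP acts as a sparse sampling planner. Its values include the apparent gain from choosing among noisy estimates in the future. A policy that acts with the same noise loses only about $\sqrt{H^3/k}$. A policy that acts with less noise can keep paying for opportunities that never arrive. For a fixed number of actions, this changes the worst-case exponent of the horizon exactly when $k_\pi>2k$.

## A Appendix: Theoretical Proofs

We write $n=k_\pi$. The *neighbors* of a state $s$ are the tuples in $\bigcup_a nNN(s,a)$, and $\Phi$ is the standard normal distribution function.

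### A.1 Reduction to Tree Policies

Call a quantity *small* if its absolute value is at most $\Pi^KN^{-1/K}$ for some $K$ depending only on $d$. This property survives addition, square roots and multiplication by fixed powers of $\Pi$.

**Lemma A.1.** *Let $m\in\{k,n\}$. Let $g:\mathcal S\times\mathbb R^A\to[0,1]$ be measurable and 1-Lipschitz in its second argument for the maximum norm. Put*

$$h(s)=g(s,\tilde Q_m(s,\cdot))-\mathbb Eg(s,q^m(s)),$$

*and let $\rho'$ be a probability measure.*

*(a) If the problem is covered and $\rho'\ll\nu$, then $\mathbb E|\int h\,d\rho'|\to0$.*

*(b) If it is $\Lambda$-regular, $k\ge4A$ and $\rho'\le\Lambda\nu$, then $\mathbb E|\int h\,d\rho'|$ is small.*

*Proof of (a).* Call $s$ *$\eta$-good* if each of its neighbors $i$ satisfies

$$\|s-s_i\|+|R(s,a_i)-r_i|+\|T(s,a_i,\cdot)-T(s_i,a_i,\cdot)\|_{TV}\le\eta .$$

We use Stone's lemma (Devroye et al., 1996, Lemma 5.4): if $Z_{(j)}$ is the $j$th nearest neighbor of $Z$ among a growing number of independent copies in $\mathbb R^d$, then $\mathbb E|f(Z)-f(Z_{(j)})|\to0$ for fixed $j$ and integrable $f$.

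Since $L^1(\nu)$ is separable, $\mathcal S$ has a countable Borel partition on each cell of which $s$, $R$ and $T$ vary by at most $\eta$ in total. The states logged with a given action have a law equivalent to $\nu$. Apply the lemma to these states and to the indicators of the cells. It follows that an independent draw from any law absolutely continuous with respect to $\nu$ is $\eta$-good with probability tending to one.

Draw $S,S'\sim\rho'$ independently. Grow independent trees from them, with root width $m$, and keep the first $D$ levels. These finitely many nodes are almost surely distinct, and their laws are absolutely continuous with respect to $\nu$. So for some $\eta_N\to0$, with probability tending to one, they are all $\eta_N$-good and pairwise more than $2\eta_N$ apart. Their neighbor sets are then disjoint.

Condition on the sources and visit the nodes in breadth-first order. At each node, maximally couple its children with the still unrevealed successors of the corresponding neighbors. Stop if a coupling fails, or if a node is not good or is too close to an earlier one. Each coupling fails with probability at most $\eta_N$, so the procedure completes with probability tending to one. When it does, $\tilde Q_m$ and $q^m$ differ at both roots by at most

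$$(1+C)H\eta_N+\gamma^DH(1+C\sqrt d).$$

Let $N\to\infty$ and then $D\to\infty$. Independence of the two trees gives $\mathbb E(\int h\,d\rho')^2=\mathbb Eh(S)h(S')\to0$. ∎

*Proof of (b).* We may assume that $N$ exceeds a large power of $\Pi$. Put $\eta=N^{-7/(8d)}$. A ball of radius $\eta/2$ centered in $\mathcal S$ contains on average at least $N^{1/8}/(2^d\Lambda^2A)$ sources of each action. By Chernoff's bound over an $\eta/2$-net, except with small probability, every state has all its neighbors within distance $\eta$. Condition on such sources.

Costs now change values by at most $CH\eta$, so we may take $C=0$. Under any law bounded by $\Lambda\nu$, a ball of radius $2\eta$ has mass at most $w=2^d\Lambda^2N^{-7/8}$.

*Step 1: a few tuples have little influence.* Fix $s,s'$. Let $I$ be the set of their neighbors and $B$ the union of the two balls of radius $2\eta$ around them. Let $V^-$ be the optimal value of the DAC-MDP stopped at the hitting time $\tau$ of $B$, and let $u(z)=\sup_\pi\mathbb E_z^\pi\gamma^\tau$ in the DAC-MDP. Then

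$$0\le\tilde V-V^-\le Hu .$$

Only states in $B$ use tuples of $I$, so neither $V^-$ nor $u$ depends on the successors of $I$.

Let $D$ be the largest integer with $(kA)^D\le N^{1/8}$. For a tuple $j$, reveal one at a time $s_j'$ and all successors reachable from it within $D$ steps. There are at most $M=2N^{1/8}$ of them. Call a revealed state *crowded* if it lies within $2\eta$ of $s$, $s'$, $s_j$ or an earlier revealed state. Each is crowded with conditional probability at most $(M+3)w$. The probability that some $j$ has two crowded states is therefore at most $N(M(M+3)w)^2$, which is small.

Suppose no $j$ has two. If a state of $B$ is revealed from $j$, it is the only crowded one. The other revealed states then have disjoint neighbor sets, none containing $j$. So exactly one path from $s_j'$ leads to $B$ through them, and under any policy $\mathbb P(\tau=D)\le k^{-D}$ from $s_j'$. Every transition of the DAC-MDP lands on some $s_j'$. Hence $\mathbb P(\tau=t)\le k^{-D}$ from any state, for all $t>D$.

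Let $Z$ be independent of the data, with law at most $\Lambda\nu$. The set $B$ is reachable from $Z$ within $D$ steps with probability at most $2Mw$. Also $k^{-D}\le(kA)^{-D/2}\le\sqrt{kA}\,N^{-1/16}$. Therefore $\mathbb Eu(Z)$ is small. So is $\mathbb Eu(s_i')$ for $i\in I$, because $u$ is independent of $s_i'$.

*Step 2: neighbors act as fresh samples.* Let $G(s)$ be the mean of $g(s,q)$, given the data, when

$$q_a=R(s,a)+\frac\gamma m\sum_{j=1}^m\tilde V(S_{a,j})$$

with fresh draws $S_{a,j}\sim T(s,a,\cdot)$. Put $\xi(s)=g(s,\tilde Q_m(s,\cdot))-G(s)$.

Suppose $\|s-s'\|>2\eta$. By Step 1, replacing $\tilde V$ with $V^-$ changes $\xi(s)$ and $\xi(s')$ by small amounts in $L^1$. After the replacement, they are independent given the successors outside $I$, and their conditional means are at most $(Am+1)\Lambda\eta$ in absolute value. So $\mathbb E\xi(s)\xi(s')$ is small. Closer pairs have mass at most $w$. Hence $\mathbb E(\int\xi\,d\rho')^2$ is small.

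*Step 3: contraction.* Let $\mathcal P_{s,a}$ be the law of $\tilde V(S)$ for $S\sim T(s,a,\cdot)$, given the data. For any such family of laws, let $(\Psi\mathcal P)_{s,a}$ be the law of

$$\max_b\Big[R(S,b)+\frac\gamma k\sum_{j=1}^kX_{b,j}\Big],$$

where $S\sim T(s,a,\cdot)$ and the $X_{b,j}\sim\mathcal P_{S,b}$ are independent given $S$. The laws $\mathcal P^*_{s,a}$ of $X(S)$ form a fixed point of $\Psi$. Write $W_1,W_2$ for Wasserstein distances and $\mathcal W=\sup_{s,a}W_2$.

Let $f_y$ rise linearly from 0 at $y$ to 1 at $y+\epsilon$. Smoothing two laws $P,P'$ on $[0,H]$ by a uniform variable gives

$$W_1(P,P')\le2\epsilon+\int_{-\epsilon}^H\Big|\int f_y\,d(P-P')\Big|\,dy .$$

Apply Step 2 with $m=k$, $g=\epsilon f_y(\max q)$ and $\rho'=T(s,a,\cdot)$. Taking $\epsilon=N^{-c}$ with a sufficiently small $c=c(d)>0$ shows that $\mathbb EW_1(\mathcal P_{s,a},(\Psi\mathcal P)_{s,a})$ is small. This distance is $2H\Lambda$-Lipschitz in $s$. Summing over a net of mesh $N^{-c'}$, with $c'$ smaller still, shows that its supremum has small expectation. Since $W_2^2\le HW_1$, so does $\mathcal W(\mathcal P,\Psi\mathcal P)$.

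Call two families *$(x,y)$-close* if corresponding laws have couplings with $\|(|X-X'|-x)_+\|_2\le y$. An average of $k$ independent copies of this excess has mean at most $y$ and variance at most $y^2/k$. The largest of $A$ centered averages therefore has $L^2$ norm at most $y\sqrt{A/k}\le y/2$. Thus the images under $\Psi$ are $(\gamma(x+y),\gamma y/2)$-close, and $x+2y$ shrinks by the factor $\gamma$. Since $\mathcal W\le x+y$, we get

$$\mathcal W(\Psi^t\mathcal P,\Psi^t\mathcal P')\le2\gamma^t\,\mathcal W(\mathcal P,\mathcal P').$$

Summing over $t$ gives $\mathcal W(\mathcal P,\mathcal P^*)\le2H\,\mathcal W(\mathcal P,\Psi\mathcal P)$. Finally, $|h-\xi|\le A\,\mathcal W(\mathcal P,\mathcal P^*)$, and the claim follows from Step 2. ∎

**Proof of Theorem 3.1.** Consider the map that sends $W$ to $\mathbb E\min_a(R+\gamma TW)(s,a)$, where the minimum is over actions whose width-$n$ score is within $\zeta$ of the largest. It is a $\gamma$-contraction. Its fixed point $W$ is the value of the tree policy $\pi^-$ that attains the minimum. Put $U=R+\gamma TW$ and

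$$g(s,q)=\min_a\Big\{U(s,a)+\frac H\zeta\big(\max_bq_b-q_a\big)\Big\}.$$

Then $\mathbb Eg(s,q^n(s))\ge W(s)$ and $g(s,\tilde Q_n(s,\cdot))\le U(s,\tilde\pi(s))$. With $h$ defined from $g$ as in Lemma A.1, we get $U(s,\tilde\pi(s))-W(s)\ge h(s)$. Telescoping along a trajectory of $\tilde\pi$ in the true MDP gives

$$\mathrm{Loss}(\tilde\pi)-\mathrm{Loss}(\pi^-)\le\Big|\int h\,d\rho\Big|+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E^{\tilde\pi}|Th(s_t,a_t)| .$$

Lemma A.1 applies to $\zeta g/(2H)$, with $\rho'=\rho$ and with $\rho'=T(s,a,\cdot)$.

The law of $(s_t,a_t)$ under any policy is at most $A^{t+1}$ times its law under the uniform policy, which does not depend on the data. Part (a) and dominated convergence show that the expected right side tends to zero. In the regular case, that law is at most $\Lambda\nu$ times counting measure on actions, and part (b) gives the rate.

For $\pi^+$, replace the minima by maxima and reverse the sign of the penalty in $g$. ∎

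### A.2 Upper Bound

The first lemma says that a deviation seen with $k$ samples remains visible with $n$ samples.

**Lemma A.2.** *Let $\bar Y_m$ be the average of $m$ independent copies of $Y\in[0,H]$. Let $t\ge\mathbb EY$ and $L\ge1$. If $p=\mathbb P(\bar Y_k\ge t+12H/k)\ge e^{-L}$, then*

$$\mathbb P(\bar Y_n\ge t)\ge\frac{p^\lambda}{15L\sqrt\lambda}.$$

*Proof.* Rescale so that $H=1$. Put $y=t+6/k$ and $\psi(\beta)=\ln\mathbb Ee^{\beta Y}$. Since $\mathbb EY<y<\operatorname{ess\,sup}Y$, some $\beta>0$ has $\psi'(\beta)=y$. Let

$$I=\beta y-\psi(\beta)=\int_0^\beta u\,\psi''(u)\,du .$$

Chernoff's bound gives $p\le e^{-kI-6\beta}$, so $kI\le L$ and $\beta\le L$.

As $Y\in[0,1]$, we have $|\psi'''|\le\psi''$, and so $\psi''(u)\ge e^{u-\beta}\psi''(\beta)$ for $u\le\beta$. Hence

$$I\ge\psi''(\beta)(\beta-1+e^{-\beta})\ge\psi''(\beta)\frac{\beta^2}{2+\beta}.$$

With $\Sigma^2=n\psi''(\beta)$, this gives $\beta\Sigma\le L\sqrt{3\lambda}$.

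Let $Z=n(\bar Y_n-y)$ and $E=\{-6\le Z\le6+1/\beta\}$. Under the law $\mathbb P_\beta$ that tilts each sample by $e^{\beta Y}$, the sum $Z$ has mean zero and variance $\Sigma^2$. Changing measure,

$$\mathbb P(\bar Y_n\ge t)\ge e^{-nI-6\beta-1}\,\mathbb P_\beta(E)\ge e^{-1}p^\lambda\,\mathbb P_\beta(E).$$

If $\Sigma\le3$, Chebyshev's inequality gives $\mathbb P_\beta(E)\ge3/4$. Otherwise use the Berry–Esseen theorem, whose constant is below $1/2$ (Shevtsova, 2011), together with $\Phi(x)-\frac12\ge\frac13\min(1,x)$:

$$\mathbb P_\beta(E)\ge\Phi\Big(\frac1{\beta\Sigma}\Big)-\Phi\Big(-\frac3\Sigma\Big)-\frac1\Sigma\ge\frac13\min\Big(1,\frac1{\beta\Sigma}\Big).$$

The claim follows because $3\sqrt3\,e<15$. ∎

Now fix a $\zeta$-tree policy. At a state $s$, let $\pi_a$ be its action probabilities, and let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $Y_{a,1}$. Define

$$\bar V(s)=\mathbb EX(s),\qquad b(s)=\bar V(s)-\sum_a\pi_a\mu_a,\qquad v(s)=\sum_a\pi_a\sigma_a^2 .$$

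Jensen's inequality gives $\bar V\ge\max_a\mu_a=\max_a(R+\gamma T\bar V)$. Hence $b\ge0$ and $\bar V\ge V^*$.

Resampling one $Y_{a,j}$ can lower $\max_aq_a^k$ only if it belongs to the maximizing action, and then by at most $H/k$. The Efron–Stein inequality gives

$$\operatorname{Var}X(s)\le H^2/k. \tag{1}$$

The next lemma bounds the planner's optimism $b$ using only the variances of the actions that the policy takes.

**Lemma A.3.** *Let $k\ge2$, $\zeta\le H/k$, $L=\ln(Ak)$ and $\kappa=30L\sqrt\lambda\,A^{\lambda-1}$. At every state,*

$$b\le4\sqrt{\frac{2L}k}\,F(v)+\frac{25HL}k,\qquad F(v)=\int_0^H\min\Big(1,\frac{\kappa v}{u^2}\Big)^{1/\lambda}du .$$

*Proof.* Put $e_a=\sigma_a\sqrt{2L/k}+HL/k$. For $m\in\{k,n\}$, let $B_m$ be the event that $q_a^m>\mu_a+e_a$ for some $a$. Bernstein's inequality gives $\mathbb P(B_m)\le1/k$.

Let $\hat a$ be the chosen action and $Z=e_{\hat a}+H/k+H\mathbf 1_{B_n}$. Then $\max_aq_a^n\le\mu_{\hat a}+Z$, and

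$$\bar e:=\mathbb EZ\le\sqrt{2Lv/k}+3HL/k .$$

Write $\mu^*=\max_a\mu_a$. Taking expectations gives $\mu^*\le\sum_a\pi_a\mu_a+\bar e$. Markov's inequality gives $\mathbb P(\max_aq_a^n<\mu^*+2\bar e)\ge1/2$.

Set $t=\mu^*+2\bar e+H/k$. If $q_a^n\ge t$ and all other scores are below $\mu^*+2\bar e$, the policy must choose $a$. The scores are independent, so $\pi_a\ge\frac12\mathbb P(q_a^n\ge t)$.

Let $E_a=\{q_a^k\ge t+12H/k\}$, and let $\mathcal G$ be the set of actions with $\mathbb P(E_a)\ge e^{-L}$. For $a\in\mathcal G$, Lemma A.2 gives $\mathbb P(E_a)^\lambda\le30L\sqrt\lambda\,\pi_a$. Since $\sum_{a:\sigma_a>u}\pi_a\le v/u^2$, Hölder's inequality yields

$$\sum_{a\in\mathcal G:\ \sigma_a>u}\mathbb P(E_a)\le(\kappa v/u^2)^{1/\lambda}.$$

Integrating over $u$, we get $\mathbb E\max_{a\in\mathcal G}\sigma_a\mathbf 1_{E_a}\le F(v)$, where an empty maximum is zero.

The event $B_k\cup\bigcup_{a\notin\mathcal G}E_a$ has probability at most $2/k$. Outside it, since $\mu_a\le t$,

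$$\max_aq_a^k\le t+\frac{12H}k+\max_{a\in\mathcal G}e_a\mathbf 1_{E_a}.$$

Therefore $b\le3\bar e+16HL/k+\sqrt{2L/k}\,F(v)$. The claim follows from $\sqrt v\le F(v)$. ∎

**Lemma A.4.** *In any MDP, a $\zeta$-tree policy with $\zeta\le H/k$ has loss $O(\ln^2(Ak)\,\Gamma)$. If $n=k$, its loss is at most $\sqrt{20H^3\ln A/k}+H\zeta$.*

*Proof.* Since $\phi\ge H^{-1/2}$, both claims are trivial for $k<H$. Assume $k\ge H$. Write $\langle f\rangle=H^{-1}\sum_t\gamma^t\mathbb E^\pi f(s_t)$. Telescoping gives

$$\mathrm{Loss}(\pi)\le\int(\bar V-V^\pi)\,d\rho=H\langle b\rangle, \tag{2}$$

and in particular $\langle b\rangle\le1$.

Let $f(s)=\mathbb EX(s)^2$. Then $\sigma_a^2\le2H+\gamma Tf(s,a)-\mu_a^2$. By (1),

$$\sum_a\pi_a\mu_a^2\ge(\bar V-b)^2\ge f-H^2/k-2Hb .$$

Also $\langle\gamma\sum_a\pi_aTf-f\rangle=-H^{-1}\int f\,d\rho\le0$. Combining these,

$$\langle v\rangle\le2H+H^2/k+2H\le5H .$$

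The function $F$ is increasing and concave, so $\langle F(v)\rangle\le F(5H)$. Put $z=\min(1,\sqrt{5\kappa/H})$ and $r=\min(1,2/\lambda)$. Then

$$F(5H)=H\Big(z+\int_z^1(z/y)^{2/\lambda}dy\Big)\le Hz^r\big(1+\ln(1/z)\big)=O(HL^{3/2}\phi),$$

because $z^r=O(\sqrt L\,\phi)$ and $\ln(1/z)\le\ln H\le L$. Lemma A.3, inequality (2) and $k^{-1/2}\le\phi$ prove the first claim.

Now let $n=k$ and $0<\beta\le1/H$. Each variable $\exp(\beta k(q_a^k-\mu_a)-k\beta^2\sigma_a^2)$ has mean at most one. Bounding the one for $\hat a$ by their sum and applying Jensen's inequality gives

$$b\le\zeta+\beta v+\frac{\ln A}{\beta k}.$$

The second claim is trivial unless $k\ge20H\ln A$. In that case take $\beta=\sqrt{\ln A/(5Hk)}\le1/H$ and use (2). ∎

### A.3 Lower Bound

We use the following consequence of Feller (1943). There is an absolute $c_0>0$ such that, if $Y\in[0,H]$ has variance $\sigma^2>0$, $y\ge1$ and $y^3H/(\sigma\sqrt k)\le c_0$, then

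$$\mathbb P\big(\bar Y_k-\mathbb EY\ge y\sigma/\sqrt k\big)\ge\tfrac12\big(1-\Phi(y)\big). \tag{3}$$

**Lemma A.5.** *Let $J=K_0\ln^{3/2}(HA)$, where $K_0$ is a sufficiently large absolute constant. If $\min(H,k)\ge2J^2$, there is a $5$-regular problem on which every $\zeta$-tree policy with $\zeta\le H/k$ has loss at least $\Gamma/(40J^3)$.*

*Proof.* Use the three intervals and uniform data of Section 4, with the lobby changed as follows.

- Action 0 waits. It pays $\frac12-\Delta$ and stays in the lobby.
- Each other action bets. It pays $\frac12$, moves to win and to lose with probability $\delta$ each, and otherwise stays in the lobby.

This problem is $5$-regular. Always betting is optimal and has value $H/2$. A policy that bets with probability $\pi$, averaged over the lobby, has

$$\mathrm{Loss}=\frac{\Delta H(1-\pi)}{1+2\gamma\pi\delta H}. \tag{4}$$

We will choose $\delta\in[J^2/\min(H,k),\,1/2]$ in Step 3. Given $\delta$, set

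$$p=\min\Big\{\frac14,\ \max\Big\{\frac J{\delta H},\ \frac12\Big(\frac{A^{\lambda-1}}{\delta H}\Big)^{1/\lambda}\Big\}\Big\},$$

$$\Delta=\min\Big\{\frac12,\ \frac{pH}J\sqrt{\frac\delta k}\Big\},\qquad x=\sqrt{2\ln(A/p)} .$$

Since $J/(\delta H)\le1/J\le1/4$, we have $p\ge J/(\delta H)\ge1/H$. Hence $2\le x\le\sqrt{2\ln(HA)}$.

Let $\sigma^2$ be the variance of a bet's sample $Y_{1,1}$. The win and lose outcomes alone give $\sigma^2\ge\gamma^2\delta H^2/2\ge\delta H^2/8$. So $\theta=H/(\sigma\sqrt k)$ satisfies $\theta\le\sqrt8/J$ and $\theta x^3\le8/K_0$.

*Step 1: waiting looks better by $x$ standard errors.* In the lobby write $\bar V=H/2+u$, where $u\ge0$. Then

$$\mu_0=H/2-\Delta+\gamma u,\qquad \mu_1=H/2+\gamma(1-2\delta)u .$$

The gap $\alpha=\mu_0-\mu_1$ equals $2\gamma\delta u-\Delta$. Using $2\gamma\ge1$ and $\delta H\ge1$,

$$\bar V-\mu_0=\Delta+\frac uH\le2\Delta+\frac\alpha{\delta H}.$$

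Suppose that $\alpha\le x\sigma/\sqrt k$. Our choices of $\Delta$ and $p$ then give

$$\bar V-\mu_0\le\frac{7x}J\cdot\frac{p\sigma}{\sqrt k}. \tag{5}$$

On the other hand, Jensen's inequality in $q_0^k$ gives $\bar V-\mu_0\ge\mathbb E(\max_{a\ge1}q_a^k-\mu_0)_+$. Apply (3) with $y=x+1/x$. Each bet's score exceeds $\mu_0$ by at least $\sigma/(x\sqrt k)$ with probability at least $c\,e^{-x^2/2}/x=cp/(Ax)$. The $A-1$ scores are independent, so

$$\bar V-\mu_0\ge\frac{c'}{x^2}\cdot\frac{p\sigma}{\sqrt k},$$

where $c,c'>0$ are absolute. This contradicts (5) for large $K_0$. Hence $\alpha>x\sigma/\sqrt k$.

*Step 2: the policy rarely bets.* Choosing a bet $a$ requires $q_a^n-q_0^n\ge-\zeta\ge-\theta\sigma/\sqrt k$. The differences $Y_{a,j}-Y_{0,j}$ are independent over $j$, have mean $-\alpha$, and lie within $2H$ of that mean. By (1), their variance is at most $(1+\theta^2)\sigma^2$. Bernstein's inequality gives

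$$\pi\le A\exp\Big(-\frac{\lambda(x-\theta)^2}{2(1+\theta^2+\theta x)}\Big)\le Ae^{-\lambda(x^2/2-2\theta x^3)}\le A^{1-\lambda}(2p)^\lambda .$$

In particular $\pi\le2p\le1/2$. If $p=J/(\delta H)$, then $\pi\delta H\le2J$. Otherwise $(2p)^\lambda\le A^{\lambda-1}/(\delta H)$, and $\pi\delta H\le1$. In both cases, (4) is at least $\Delta H/(10J)$.

*Step 3: choice of $\delta$.* It remains to obtain $\Delta H\ge\Gamma/(4J^2)$. By the definition of $\Delta$, it suffices that $p\sqrt\delta\ge\phi/(4J)$ or that $p\sqrt\delta\ge\sqrt k/H$. Put $\omega=\min(1,A^{\lambda-1}/H)\ge1/H$, and note that $p\ge\frac14\min(1,\omega/\delta)^{1/\lambda}$.

- If $\lambda\ge2$, take $\delta=1/2$. Then $p\ge\phi/4$.
- If $\lambda<2$ and $\omega\ge1/k$, take $\delta=\min(1/2,J^2\omega)$. Then $p\sqrt\delta\ge\frac14\min(\sqrt\delta,\omega/\sqrt\delta)\ge\sqrt\omega/(4J)=\phi/(4J)$.
- If $\lambda<2$ and $\omega<1/k$, take $\delta=J^2/k$. Then $p\sqrt\delta\ge J/(H\sqrt\delta)=\sqrt k/H$.

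Each choice lies in the required range. ∎

**Proof of Theorem 3.2.** Combine Theorem 3.1 with Lemma A.4 for part (a), and with Lemma A.5 for part (b), letting $N\to\infty$ and then $\zeta\to0$. For part (c), take $\zeta=\epsilon/(2Hk)$. Then $H\zeta\le\epsilon/2$, and the rate in Theorem 3.1 gives $\mathbb E\mathcal E_N\le\epsilon/2$ once $N\ge(\Pi/\epsilon)^{K_d'}$. ∎
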